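\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\LB}{\mathrm{LB}}
\newcommand{\vput}{\mathrm{put}}
\newcommand{\dif}{\mathrm{diff}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\eps}{\varepsilon}

\title{When the diameter box matters:\\
the size of branch-and-bound certificates\\
for Lennard--Jones clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diameter bounds for optimal Lennard--Jones clusters are meant to save work for a deterministic solver, yet in a test at five atoms (Lecomte, 2026) a smaller search box brought no saving. We ask how the least possible number of branch-and-bound leaves depends on the diameter cap $L$. For per-pair interval bounds in the Kuznetsov--Sahinidis frame, it stays bounded as $L\to\infty$ when $N\le7$, and grows at least linearly for every $N\ge8$. For large $N$, every valid cap and every tolerance $\eps$ up to a small multiple of $N$, its logarithm under optimal symmetry breaking is $\Theta(N\log(L^3/\eps))$. At fixed relative tolerance, the published linear caps thus force $N^{\Theta(N)}$ leaves, and $e^{O(N)}$ leaves suffice exactly when $L=O(N^{1/3})$. This last conclusion persists for convex envelopes of any bounded number of pair terms. A change of branching variables removes the dependence on the cap: with coordinate differences in place of positions the law becomes $\Theta(N\log(N/\eps))$, even with no diameter bound at all. Nothing is assumed about the structure of optimal clusters.
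\end{abstract}

\section{Introduction}\label{sec:intro}

An optimal Lennard--Jones (LJ) cluster is a configuration $x=(x_1,\dots,x_N)$ of points of $\mathbb R^3$ at which
\begin{equation}\label{eq:pot}
E(x)=\sum_{i<j}V(r_{ij}),\qquad V(r)=r^{-12}-2r^{-6},\qquad r_{ij}=|x_i-x_j|,
\end{equation}
takes its least value $V_N^*$; we set $V(0)=+\infty$. Spatial branch-and-bound certifies this value to a tolerance $\eps$ by splitting a search region into pieces on which a computable lower bound reaches $V_N^*-\eps$.

The search region comes from a cap $L$ on the diameter. Kuznetsov and Sahinidis (KS) \cite{ks} proved such a cap, and Lecomte \cite{lec} refined it. He also tested whether a smaller cap helps an interval solver, found that at $N=5$ it does not, and suggested that any effect would have to wait for stronger relaxations and far larger sizes. Behind this experiment is a mathematical question that seems not to have been posed: \emph{how does the size of the smallest certificate depend on $L$?}

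For the interval bound used in that experiment, the answer changes between seven and eight atoms (Corollary~\ref{cor:seven}). For large $N$, the least number $T$ of leaves satisfies
\[
\log T=\Theta\Bigl(N\log\frac{L^3}{N}+N\log\frac N\eps\Bigr)
\]
(Theorem~\ref{thm:main}). We call these the box term and the tolerance term. The box term survives much stronger relaxations, but it disappears if one branches on the differences $x_i-x_j$. The tolerance term survives every change of branching rule. These statements count leaves, not running time, and the constants for large $N$ are too crude to predict an actual computation.

The source of the box term is the looseness of the floor $-\binom n2$, which also drives the layer bound. If a node lets a group of $n$ atoms slide, its relaxation can credit the group with far more than order $n$ bonds. A solver must therefore locate the fragments of a dissociated cluster, although their locations hardly affect the energy, and a larger box offers more locations. Section~\ref{sec:model} defines certificates, and Section~\ref{sec:small} treats fixed $N$. Section~\ref{sec:lower} proves a lower bound for each of the two terms. Section~\ref{sec:asym} constructs certificates of matching order.

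\section{State of the art}\label{sec:soa}

Global optimality was certified for $N=5$ by Vanaret et al.\ \cite{vanaret} and for $N=6$ in \cite{ks}. Shen \cite{shen} and Li \cite{li} recently settled $N=7$ by working with pair distances. For larger sizes there are tables of putative minima $V_\vput(N)\ge V_N^*$ \cite{wd}; for $N\le7$ we take $V_\vput(N)=V_N^*$. The KS cap and its refinement are both $N-\Theta(\sqrt N)$ \cite{lec}. Li \cite{li} improves the cap at many sizes up to $150$, and \cite{lec2} studies the limits of the layer method. The expected diameter is of order $N^{1/3}$.

The accumulation of boxes near a minimizer as $\eps\to0$ is the \emph{cluster problem} of Du and Kearfott \cite{dk}, revisited in \cite{wsb}. Our tolerance term is a form of it that is uniform in $N$ and allows arbitrary branching and relabelling. Bounding a tree from below by showing that each leaf handles few members of a large family is a standard method; see Dey, Dubey and Molinaro \cite{ddm} for integer programs. We know of no earlier theorem giving the dependence of an LJ certificate on the cap.

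We use two results of Yuhjtman \cite{yu}, valid for all $N$:
\begin{equation}\label{eq:yu}
V_N^*\ge-14.316\,N,\qquad r_{ij}\ge0.684\ \text{ in every minimizer.}
\end{equation}
The existence of minimizers is also proved there.

\section{The interval solver and its certificates}\label{sec:model}

A \emph{box} is a product $B=B_1\times\dots\times B_N$, where each factor $B_i\subset\mathbb R^3$ is a product of three closed intervals, possibly degenerate or unbounded. For any set $B$ of configurations put
\[
\ell_{ij}(B)=\inf_{x\in B}V(r_{ij}),\qquad \LB(B)=\sum_{i<j}\ell_{ij}(B).
\]
This is the best possible per-pair interval bound. The set $B$ is \emph{fathomed at the target $U$} if $\LB(B)\ge U$, or if some fixed pair has $r_{ij}<2/3$ throughout $B$. The second rule, the \emph{core test}, is justified by \eqref{eq:yu}. A cap $L$ is \emph{valid} if some minimizer has diameter at most $L$.

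\begin{definition}[Certificate size]\label{def:T}
$T_N(L,\eps)$ is the least number of boxes, each fathomed at $V_N^*-\eps$, such that every configuration of diameter at most $L$ lies in one of them after an isometry of $\mathbb R^3$ and a relabelling.
\end{definition}

The leaves of a completed interval branch-and-bound on atomic coordinates form such a family. Hence $T_N$ bounds its node count from below, whatever the branching points, the node order, the incumbent and the symmetry-breaking convention.

We shall vary the two ingredients of the solver separately.

\emph{Stronger relaxations.} A \emph{relaxation of order $K$} on a box $B$ consists of a finite decomposition
\[
E=\sum_\alpha E_\alpha,\qquad E_\alpha=\sum_{i<j}w^\alpha_{ij}V(r_{ij}),\qquad w_{ij}^\alpha\ge0,\qquad\sum_\alpha w_{ij}^\alpha=1,
\]
with at most $K$ nonzero weights in each $E_\alpha$, together with convex functions $\varphi_\alpha\le E_\alpha$ on $B$. Let $T_N^{(K)}$ be defined like $T_N$, except that a box is also fathomed when some such relaxation has $\sum_\alpha\varphi_\alpha\ge V_N^*-\eps$ on it. Then $T_N^{(K)}\le T_N$. Order $1$ includes the convex envelopes of the pair terms. Order $15$ includes the six-atom subset inequality used in \cite{lec}.

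\emph{Other branching variables.} A \emph{difference cell} is a set $\{x:x_i-x_j\in D_{ij}\text{ for all }i<j\}$, where each $D_{ij}$ is a product of three closed intervals. Let $T_N^\dif$ be defined like $T_N$, with difference cells in place of boxes.

Throughout, we write
\[
\eta=\eps/N,\qquad\lambda=L^3/N.
\]
Since $|V_N^*|$ is of order $N$, fixing $\eta$ amounts to fixing a relative tolerance. The letters $c,C$ denote positive absolute constants that may change from line to line.

We have $V\ge V(1)=-1$, and $-2r^{-6}\le V(r)\le0$ for $r\ge1$. The function $W(z)=V(|z|)$ satisfies
\begin{equation}\label{eq:der}
|\nabla W(z)|\le C|z|^{-7},\qquad\|\nabla^2W(z)\|\le C|z|^{-8}\qquad(|z|\ge\tfrac14).
\end{equation}
A configuration is \emph{$d$-separated} if all $r_{ij}\ge d$. By comparing volumes, a $\frac13$-separated configuration has at most $(1+6r)^3$ atoms in any ball of radius $r$, and therefore
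\begin{equation}\label{eq:pack}
\sum_{i<j}r_{ij}^{-6}\le CN.
\end{equation}
The same count gives $N\le(1+6L)^3$ for a valid cap, so that $\lambda\ge7^{-3}$ when $N\ge7^3$.

\section{The threshold at seven atoms}\label{sec:small}

In this section $N$ is fixed and, as in the KS layer construction, a diameter lies along the first axis. Let $\Omega_L$ be the set of configurations with nondecreasing first coordinates and
\[
x_1=0,\qquad x_N=(\diam x,0,0),\qquad\diam x\le L.
\]
Let $S_N(L,U)$ be the least number of boxes fathomed at $U$ that cover $\Omega_L$, or $+\infty$ if there is no finite cover.

\begin{theorem}[Growth in the cap at fixed size]\label{thm:fixed}
Let $N\ge3$ and $U<0$.
\begin{enumerate}
\item[(a)] If $U<V_N^*$ and $U<-\binom{N-1}2$, then $S_N(L,U)$ is bounded in $L$.
\item[(b)] If $U<V_N^*$ and $U<-\binom{N-2}2$, then $S_N(L,U)=O(L)$ as $L\to\infty$.
\item[(c)] For every integer $m$ with $2\le m\le N-1$ and every $L\ge3N$,
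\[
S_N(L,U)\ge\Bigl(\frac L{3N}\Bigr)^{\nu},\qquad
\nu=\Bigl\lfloor\frac{N-1}m\Bigr\rfloor-\Bigl\lfloor|U|\Big/\binom m2\Bigr\rfloor .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Two ways to fathom a box.} Suppose $U<V_N^*$. The function $\tilde V=\min(V,N^2)$ is uniformly continuous on $[0,\infty)$. Also $\sum_{i<j}\tilde V(r_{ij})\ge V_N^*$ always, because a truncated term makes the sum positive. So there is $h>0$, with $1/h$ an integer, such that every box with all sides at most $h$ is fathomed.

Next, given $\gamma\ge1$ and a box, join atoms $i,j$ when $\operatorname{dist}(B_i,B_j)<\gamma$. If this graph has at least $q$ components, at most $\binom{N-q+1}2$ pairs lie within a component. Hence
\begin{equation}\label{eq:comp}
\LB(B)\ge-\binom{N-q+1}2-N^2\gamma^{-6}.
\end{equation}
Take $q=2$ in case (a) and $q=3$ in case (b). Choose $\gamma$ so large that the right side exceeds $U$, and fix an integer $R\ge N(\gamma+1)$.

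(a) Divide each axis into \emph{fine} intervals of length $h$ covering $[-R,R]$, and two \emph{coarse} rays. Put $B_1=\{0\}$ and let the other factors range over all products of these intervals. This gives a cover whose size does not depend on $L$.

An atom at graph distance $p$ from atom $1$ has its factor inside $[-p(\gamma+1),p(\gamma+1)]^3$. Indeed, by induction that factor meets $(-R,R)^3$, so its sides are fine. An atom with a coarse side therefore lies outside the component of atom $1$. Thus each box is fathomed, either because all its sides are fine or by \eqref{eq:comp}.

(b) For each $t\in h\mathbb Z\cap[0,L]$ put $B_1=\{0\}$ and $B_N=[t,t+h]\times\{0\}^2$. Proceed as in (a), but on the first axis let the fine intervals cover $[-R,R]\cup[t-R,t+R]$, leaving at most three coarse ones. Keep the boxes that meet $\Omega_L$; there are $O(L)$ of them.

Suppose that in one of these some atom has a coarse side. By the induction above, it lies outside the components of atoms $1$ and $N$. These two components are distinct. Otherwise a configuration in $B\cap\Omega_L$ would have diameter less than $R$, and every side would be fine. So \eqref{eq:comp} applies with $q=3$.

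(c) We may assume $\nu\ge1$. Put $k=\lfloor(N-1)/m\rfloor$ and $b=L/(2k+1)$, so that $b/m\ge L/(3N)\ge1$. Place all atoms on the first axis. The first $N-km\in[1,m]$ of them sit at $0,1,2,\dots$, and the others form $k$ chains
\[
t_j,\ t_j+1,\ \dots,\ t_j+m-1,\qquad t_j\in[(2j-1)b,\,2jb],\qquad1\le j\le k.
\]
These configurations are $1$-separated and belong to $\Omega_L$. Let $B$ be a fathomed box containing one of them. The core test does not apply, so $\LB(B)\ge U$; moreover every $\ell_{ij}(B)\le0$.

The parameters $(t_1,\dots,t_k)$ covered by $B$ form a product of closed intervals. Suppose that the $j$th contains some $[t,t+m]$. For atoms $p<p'$ of that chain, numbered from $0$, the box then allows $p'$ at $t+p'$ and $p$ at $t+p'-1$. Every pair of the chain thus contributes $-1$ to $\LB(B)$. This can happen for at most $\lfloor|U|/\binom m2\rfloor$ chains, so at least $\nu$ of the intervals are shorter than $m$. Hence $B$ covers at most a fraction $(m/b)^\nu\le(3N/L)^\nu$ of the parameter volume.
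\end{proof}

\begin{corollary}[Seven and eight atoms]\label{cor:seven}
Let $0<\eps\le0.4$ and $U=V_\vput(N)-\eps$. For $3\le N\le7$, $S_N(L,U)$ is bounded in $L$. For every $N\ge8$ and $L\ge3N$,
\[
S_N(L,U)\ge\Bigl(\frac L{3N}\Bigr)^{\max(1,\;N/120-1)}.
\]
For $N=8,9,10$ the growth is exactly $\Theta(L)$, provided that $U<V_N^*$, that is, provided the putative value is within the tolerance of the true one.
\end{corollary}

\begin{proof}
For $N\le4$ we have $V_N^*=-\binom N2$. With Table~\ref{tab:small}, parts (a) and (b) give the upper bounds.

Part (c) with $m=N-1$ gives $\nu=1$ whenever $|U|<\binom{N-1}2$. The table shows this for $N=8,9$. For $N\ge10$, averaging over seven-atom subsets (the subset inequality of \cite{ks}) and $V_7^*>-16.5054$ \cite{shen,li} give $|V_N^*|\le0.786\binom N2$. Since $\binom{N-1}2\ge0.8\binom N2$, the margin is at least $0.63>\eps$.

Finally, $|U|\le14.4N$ by \eqref{eq:yu}. For $N\ge59$, the choice $m=58$ gives $\nu\ge N/58-1-14.4N/1653\ge N/120-1$.
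\end{proof}

\begin{table}[t]
\centering
\caption{Growth of the certificate with the cap. Energies are from \cite{wd}. The upper bounds in the last three rows carry the proviso of Corollary~\ref{cor:seven}.}\label{tab:small}
\begin{tabular}{rrrrc}
\toprule
$N$ & $|V_\vput(N)|$ & $\binom{N-1}2$ & $\binom{N-2}2$ & $S_N(L,U)$\\
\midrule
5 & 9.1039 & 6 & 3 & $\Theta(1)$\\
6 & 12.7121 & 10 & 6 & $\Theta(1)$\\
7 & 16.5054 & 15 & 10 & $\Theta(1)$\\
8 & 19.8215 & 21 & 15 & $\Theta(L)$\\
9 & 24.1134 & 28 & 21 & $\Theta(L)$\\
10 & 28.4225 & 36 & 28 & $\Theta(L)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[The five-atom experiment]
The sweep in \cite{lec} varies the long axis at fixed transverse extent. The configurations in part (c) are collinear, so the lower bound applies to such a sweep. A flat node count, as seen at five atoms, cannot continue indefinitely at eight. The comparison of $V_N^*$ with $-\binom{N-1}2$ also appears in \cite{li}, where it excludes dissociation for $N=5,6,7$.
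\end{remark}

\section{Witness configurations and the two lower bounds}\label{sec:lower}

Theorem~\ref{thm:fixed}(c) needs $L>3N$ to say anything. To reach the range $N^{1/3}\ll L\le N$, where the published caps lie, we replace chains by three-dimensional droplets.

\paragraph{The box term.}
Fix $K\ge1$ and set
\[
s=27(256K+1),\qquad m=s^3,\qquad k=\lfloor N/m\rfloor,\qquad g=\lfloor L/(16s)\rfloor-1.
\]
We assume $N\ge m$ and $L\ge64m$, so that $N\le2km$ and $g\ge L/(32s)$. The cube $Q=[0,8s(g+1)]^3$ has side at most $L/2$. It contains the $G=g^3$ \emph{sites} $8s\{1,\dots,g\}^3$.

The \emph{droplet} at a site $z$ is the set $z+\{0,\dots,s-1\}^3$. A \emph{pattern} is a choice of $k$ sites. Its configuration consists of their droplets, together with $N-km$ atoms at fixed distinct integer points of $\partial Q$. This configuration is $1$-separated and has diameter at most $L$. Each droplet has diameter at most $2s-2$ and lies at distance at least $7s$ from all other atoms.

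\begin{lemma}[Half of the droplets must be located]\label{lem:anchor}
Let $\eta\le1$. Let $x$ be a relabelled isometric copy of a pattern's configuration, and let $B\ni x$ be a box fathomed at $V_N^*-\eps$ with order $K$. Then at least $k/2$ of the droplets of $x$ have an atom $i$ within $4\sqrt3\,s$ of a vertex of $B_i$.
\end{lemma}

\begin{proof}
Call atom $i$ \emph{free} along a coordinate vector $e$ if $x_i\pm4se\in B_i$. An atom that is free along no axis has each coordinate within $4s$ of an endpoint, so it is within $4\sqrt3\,s$ of a vertex of $B_i$. Call a pair \emph{aligned} if its atoms belong to one droplet, are free along a common $e$, and have projections on $e^\perp$ at distance $d\le1$. Let $A$ be the number of aligned pairs.

(i) \emph{There are few aligned pairs.} Take an aligned pair, named so that $\zeta=(x_i-x_j)\cdot e\ge0$, and put $\zeta_0=\sqrt{1-d^2}$. Then $\zeta_0\le\zeta\le2s-2$. Define a displacement $v$ by
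\[
v_j=4se,\qquad v_i=(4s-\zeta+\zeta_0)e,\qquad v_l=0\quad(l\ne i,j).
\]
Both $x+v$ and $x-v$ lie in $B$. The axial separation of $i,j$ is $\zeta_0$ in the first and $2\zeta-\zeta_0\ge\zeta$ in the second. Their distance is therefore exactly $1$ in the first and at least $1$ in the second. Each of the two atoms moves by between $2s+2$ and $4s$, so it ends at distance at least $4$ from every unmoved atom.

All pair terms are thus nonpositive at $x\pm v$, and convexity gives, for every $\alpha$,
\[
\varphi_\alpha(x)\le\tfrac12E_\alpha(x+v)+\tfrac12E_\alpha(x-v)\le-\tfrac12w^\alpha_{ij}.
\]
Also $\varphi_\alpha(x)\le E_\alpha(x)\le0$. As $E_\alpha$ has at most $K$ nonzero weights, it follows that $\varphi_\alpha(x)\le-\frac1{2K}\sum_{\text{aligned}}w^\alpha_{ij}$. The core test does not apply to $B$. Summing over $\alpha$ and using \eqref{eq:yu},
\[
-16N\le V_N^*-\eps\le\sum_\alpha\varphi_\alpha(x)\le-\frac A{2K},
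\qquad\text{so}\qquad A\le32KN\le64Kkm.
\]

(ii) \emph{A droplet of free atoms has many aligned pairs.} The projection of a droplet along an axis is covered by $9s^2$ squares of side $2/3$, each of diameter less than $1$. Suppose every atom of the droplet is free. Assign to each atom one of its free axes and a square containing its projection. There are at most $27s^2$ classes, and two atoms of one class are aligned. By convexity of $n\mapsto\binom n2$, the droplet has at least
\[
\frac m2\Bigl(\frac m{27s^2}-1\Bigr)=128Km
\]
aligned pairs. By (i), at most $k/2$ droplets consist entirely of free atoms.
\end{proof}

\begin{proposition}[Cost of the box]\label{prop:box}
For each $K\ge1$ there are $c_K>0$, $\lambda_K$ and $N_K$ such that
\[
T_N^{(K)}(L,\eps)\ge\lambda^{c_KN}\qquad\text{whenever }N\ge N_K,\quad\lambda\ge\lambda_K,\quad0<\eta\le1.
\]
\end{proposition}

\begin{proof}
Fix a fathomed box $B$, and let $\mathcal V$ be the set of vertices of its factors, so $|\mathcal V|\le8N$. We bound the fraction of patterns that $B$ covers. Suppose it covers a pattern by means of an isometry $\psi$ with linear part $O$. Each site is an atom of its droplet. By Lemma~\ref{lem:anchor}, at least $k/2$ sites $z$ of the pattern therefore have $\psi(z)$ within $4\sqrt3\,s+2s\le9s$ of $\mathcal V$.

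We first reduce to finitely many isometries. Fix a $(1/L)$-net of the orthogonal group in operator norm, with at most $CL^3$ elements, and take $O'$ in it nearest to $O$. Choose a site $z_0$ and $y_0\in\mathcal V$ with $|\psi(z_0)-y_0|\le9s$, and put $\psi'(z)=y_0+O'(z-z_0)$. Then $|\psi-\psi'|\le9s+1$ at every site. Hence at least $k/2$ sites of the pattern lie in
\[
Z(\psi')=\{\text{sites }z:\operatorname{dist}(\psi'(z),\mathcal V)\le19s\}.
\]
There are at most $8N\cdot G\cdot CL^3\le CN^3\lambda^2$ possible maps $\psi'$.

A ball of radius $19s$ contains at most $5^3$ sites, so $|Z(\psi')|\le1000N$. Put $\lambda_K=(4000(32s)^3)^2$. Then $4000N/G\le\lambda^{-1/2}$ for $\lambda\ge\lambda_K$. A uniformly random pattern has at least $k/2$ sites in $Z(\psi')$ with probability at most
\[
2^k(1000N/G)^{k/2}\le\lambda^{-k/4}.
\]
The fraction of patterns covered by $B$ is thus at most $CN^3\lambda^{2-k/4}$. Since $k\ge N/(2m)$, this is at most $\lambda^{-N/(16m)}$ once $N$ is large in terms of $K$. Take $c_K=1/(16m)$.
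\end{proof}

\begin{remark}[Nonempty layers]\label{rem:layers}
For $L\le N$, restricting the search to configurations with consecutive nonempty layers does not avoid this cost. Run the construction with $L/24$ in place of $L$. The edges of $Q$ then carry at most $N/4$ integer points. Occupy all of them, and form droplets from the remaining atoms as before. The edges are connected by unit steps and their convex hull is $Q$, so no projection on a line has a gap longer than $1$. We still have $N\le2km$ for large $N$, and the same proof gives $(\lambda/24^3)^{c_KN}$ for $\lambda\ge24^3\lambda_K$.
\end{remark}

\paragraph{The tolerance term.}
The second family of witnesses lies near a minimizer. The next lemma applies to arbitrary subsets the bound $(11/5)^{1/6}$ that Schachinger et al.\ \cite{sabs} obtained for the distance from one atom to its nearest neighbour. The argument is the classical one of Earnshaw.

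\begin{lemma}[A spanning tree of stretched pairs]\label{lem:tree}
A minimizer of diameter at least $8$ has a spanning tree whose edge lengths all lie in $[2.8,\,6.4]$.
\end{lemma}

\begin{proof}
Translate a nonempty proper subset of the atoms by $y$. The energy has a minimum at $y=0$, so its Laplacian in $y$ is nonnegative there. That Laplacian is the sum of $132r^{-14}-60r^{-8}$ over the pairs joining the subset to its complement. This expression is negative for $r>1.2$. So the graph of pairs with $r_{ij}\le1.2$ is connected.

Let $ij$ be one of its edges. Some atom is at distance at least $4$ from atom $i$. Following a path to it, we meet an atom $l$ with $4\le r_{il}\le5.2$, and then $2.8\le r_{jl}\le6.4$. The graph of pairs with length in $[2.8,6.4]$ is therefore connected too.
\end{proof}

\begin{proposition}[Cost of the tolerance]\label{prop:tol}
There are $N_1$ and $\eta_1>0$ with the following property. Let $N\ge N_1$, $0<\eta\le\eta_1$, and let $L$ be valid. Then every family as in Definition~\ref{def:T} has at least $\eta^{-N/3}$ members, even if arbitrary sets are allowed in place of boxes.
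\end{proposition}

\begin{proof}
Let $x^*$ be a minimizer of diameter $d\le L$. For large $N$ we have $d\ge8$. Let $F$ be the tree of Lemma~\ref{lem:tree}; its degrees are at most $C$ by \eqref{eq:yu}.

(i) \emph{Witnesses.} Put $\sigma=\sqrt\eta\le1/200$ and $x_i=(1-\sigma)x_i^*+\xi_i$, with the $\xi_i$ independent and uniform in the ball of radius $\sigma$ about $0$. Then $\diam x\le(1-\sigma)d+2\sigma\le L$. Each difference vector changes by at most $\sigma r_{ij}^*+2\sigma\le4\sigma r_{ij}^*$. So $x$ is $\frac23$-separated, and the edges of $F$ have lengths in $[2,8]$. Since $\nabla E(x^*)=0$, Taylor's formula with \eqref{eq:der} and \eqref{eq:pack} gives $E(x)\le V_N^*+C\eta N$.

Fix a fathomed set $B$. If it covers a witness $x$ with relabelling $\pi$, the core test does not apply, and
\begin{equation}\label{eq:gaps}
u_{ij}:=V(r_{ij})-\ell_{\pi(i)\pi(j)}(B)\ge0,\qquad
\sum_{i<j}u_{ij}=E(x)-\LB(B)\le C\eta N.
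\end{equation}

(ii) \emph{Few relabellings occur.} Let $\beta=|V(8)|$, and let $H$ be the graph of pairs with $\ell_{ij}(B)\le-\beta$. Suppose $B$ covers at least one witness. At that witness, each edge of $H$ corresponds to a pair with $V(r_{ij})\le-\beta/2$ or $u_{ij}\ge\beta/2$. By \eqref{eq:pack} and \eqref{eq:gaps}, $H$ has at most $CN$ edges.

Every $\pi$ occurring in \eqref{eq:gaps} maps $F$ into $H$, because $V\le-\beta$ on $[2,8]$. There are at most $2^{CN}$ choices for the image tree and $N$ for the image of a root. Each further vertex goes to one of at most $C$ neighbours of its parent's image in that tree. So at most $C^N$ relabellings occur.

(iii) \emph{Each relabelling covers little.} Fix $\pi$ and reveal the atoms outward from the root of $F$. A sphere meets a ball of radius $\sigma$ in area at most $4\pi\sigma^2$. Given the earlier atoms, the length of the next tree edge therefore has density at most $3/\sigma$. Since $V'\ge c$ on $[2,8]$, the vector $(u_{ij})_{ij\in F}$ has joint density at most $(C/\sigma)^{N-1}$. Condition \eqref{eq:gaps} confines it to a simplex of volume $(C\eta N)^{N-1}/(N-1)!$.

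By (ii) and (iii), $B$ covers the random witness with probability at most $C^N\eta^{(N-1)/2}$. This is at most $\eta^{N/3}$ for $N\ge6$ and $\eta_1$ small enough.
\end{proof}

\section{Asymptotics of the certificate size}\label{sec:asym}

We now construct certificates. For boxes, a uniform grid already has the right order.

\begin{lemma}[Grid certificate]\label{lem:grid}
For $L\ge1$ and $0<\eta\le1$, we have $T_N(L,\eps)\le\bigl(C(1+\lambda\eta^{-3})\bigr)^N$.
\end{lemma}

\begin{proof}
Cover $[0,L]^3$ by $J=\lceil L/h\rceil^3$ cubes of side $h=c\eta\le1/50$. Let $B$ be a product of $N$ of them, and take any $x\in B$. Within $B$, each difference vector varies by at most $2\sqrt3\,h<1/12$. If some $r_{ij}<1/3$, the core test applies. Otherwise \eqref{eq:der} and \eqref{eq:pack} give $\LB(B)\ge E(x)-ChN\ge V_N^*-\eps$, for $c$ small enough. So every such box is fathomed.

Translate a configuration into $[0,L]^3$ and label its atoms according to a fixed order of the cubes. This uses at most $\binom{J+N-1}N\le(3(J+N)/N)^N$ boxes.
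\end{proof}

Difference cells can keep fragments apart without locating them. For a configuration $x$ in such a cell, call $V(r_{ij})-\inf_{D_{ij}}W$ the \emph{loss} of the pair $ij$. A cell is fathomed as soon as one of its configurations has total loss at most $\eps$.

\begin{lemma}[Encoding by gaps]\label{lem:gaps}
For integers $n\ge1$ and $M\ge50$ there is a family of at most $(nM)^{9n}$ difference cells such that every labelled $\frac13$-separated configuration of $n$ atoms lies in one of them, with loss at most $C/M$ for each pair.
\end{lemma}

\begin{proof}
On each axis, round the coordinates down to multiples of $1/M$. Record their order and the consecutive gaps, replacing gaps larger than $M$ by $M$. There are at most $(n!\,(M^2+1)^{n-1})^3\le(nM)^{9n}$ records.

Consider a pair and an axis. If no recorded gap between the two atoms equals $M$, the record places their coordinate difference in an interval of length $2/M$. Otherwise it places it in a specified one of the rays $\pm[M-1,\infty)$. These intervals define $D_{ij}$. If all three are bounded, $D_{ij}$ has diameter $2\sqrt3/M<1/12$ and \eqref{eq:der} bounds the loss. If not, $-2(M-1)^{-6}\le W\le0$ on $D_{ij}$.
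\end{proof}

Applied to the whole cluster, this encoding costs order $\log N$ bits per atom. We shall use it only on small pieces and on thin layers between pieces. Recursive separation is a known way to encode a structure with a bounded number of bits per element; see \cite{bbk} for graphs.

\begin{proposition}[Certificate without a cap]\label{prop:diff}
For $N\ge2$ and $0<\eta\le1$, we have $T_N^\dif(\infty,\eps)\le(2/\eta)^{CN}$.
\end{proposition}

\begin{proof}
The single cell $x_1-x_2\in[-\frac13,\frac13]^3$ is fathomed by the core test. After relabelling, it covers every configuration that is not $\frac13$-separated. Let $x$ be $\frac13$-separated, and put $n_0=\lceil(C_0/\eta)^{13}\rceil$, where $C_0$ is a large constant.

(i) \emph{Splitting.} Take a subset of $n>n_0$ atoms. On each axis, consider the interval from the $\lceil n/10\rceil$th smallest to the $\lceil n/10\rceil$th largest coordinate. The product of the three intervals contains at least $2n/5$ atoms. By separation, one of them has length at least $cn^{1/3}$.

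A perpendicular plane through an interior point of that interval splits the subset into two parts of at least $n/10$ atoms each. Call the atoms within $n^{1/4}$ of the plane its \emph{seam}. Averaging over the position of the plane, we can choose it to contain no atom and to have a seam of at most $Cn^{11/12}$ atoms.

Split recursively until all parts have at most $n_0$ atoms. Label the atoms part by part, so that at each split the lower side precedes the upper side. The split subsets containing a given atom have sizes above $n_0$ that increase by factors of at least $10/9$. Charging $n^{-1/13}$ to each atom of a split subset of size $n$ gives
\begin{equation}\label{eq:tree}
\sum_{\text{splits}}n^{12/13}\le CNn_0^{-1/13}.
\end{equation}

(ii) \emph{The cell.} Each pair either lies in one final part or is separated at exactly one split. In a final part, take $D_{ij}$ from Lemma~\ref{lem:gaps} with $M=n_0^2$. There are at most $Nn_0$ such pairs in all, so their total loss is at most $CN/n_0$.

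Now consider the pairs separated at a split of size $n$. If both atoms are in the seam, take $D_{ij}$ from Lemma~\ref{lem:gaps} applied to the seam with $M=n^2$. These pairs lose at most $C$ in total. For any other separated pair, the upper coordinate exceeds the lower one by at least $n^{1/4}$, and we take that half-space as $D_{ij}$. Such a pair loses at most $2n^{-3/2}$.

A split therefore loses at most $Cn^{1/2}$. By \eqref{eq:tree}, the total loss is at most $CNn_0^{-1/13}\le\eta N$ for $C_0$ large. The cell is fathomed.

(iii) \emph{Counting.} At a split, record the axis, the size of the lower side, the labels of the seam, and the seam's cell. This takes $O(n^{11/12}\log n)$ bits, so it fits in a word of length $\lceil Cn^{12/13}\rceil$. For a final part of size $n$, record its cell in $\lceil27n\log_2n_0\rceil$ bits. Concatenate these words in depth-first order. The resulting string determines the whole cell, and by \eqref{eq:tree} its length is at most $CN\log(2/\eta)$. Counting strings completes the proof.
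\end{proof}

The four estimates combine into the main theorem.

\begin{theorem}[Order of the certificate size]\label{thm:main}
There are $N_0$ and $\eta_0>0$ such that, for all $N\ge N_0$, all $0<\eps\le\eta_0N$ and every valid cap $L$,
\begin{align}
cN\log\frac{L^3}\eps&\;\le\;\log T_N(L,\eps)\;\le\;4N\log\frac{L^3}\eps,\label{eq:mainbox}\\
\frac N3\log\frac N\eps&\;\le\;\log T_N^\dif(L,\eps)\;\le\;CN\log\frac N\eps.\label{eq:maindiff}
\end{align}
The second line also holds for $L=\infty$, and its lower bound holds for cells of any shape.
\end{theorem}

\begin{proof}
Take $\eta_0\le\min(\eta_1,1/\lambda_1,1/2)$. Propositions~\ref{prop:tol} and~\ref{prop:diff} give \eqref{eq:maindiff}.

For \eqref{eq:mainbox}, note that $L^3/\eps=\lambda/\eta$. Since $\lambda\ge7^{-3}$, we have $C(1+\lambda\eta^{-3})\le(\lambda/\eta)^4$ once $\eta_0$ is small, and Lemma~\ref{lem:grid} gives the upper bound. If $\lambda\le1/\eta$, Proposition~\ref{prop:tol} gives
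\[
T_N\ge\eta^{-N/3}\ge(\lambda/\eta)^{N/6}.
\]
If $\lambda>1/\eta$, then $\lambda>\lambda_1$, and Proposition~\ref{prop:box} with $K=1$ gives
\[
T_N\ge\lambda^{c_1N}\ge(\lambda/\eta)^{c_1N/2}.\qedhere
\]
\end{proof}

\begin{corollary}[What a diameter bound is worth]\label{cor:worth}
Fix $\eta\in(0,1]$ and $K\ge1$, and let $L_N\ge1$ be a sequence of caps. Then
\[
T_N^{(K)}(L_N,\eta N)=e^{O(N)}\quad\text{if and only if}\quad L_N=O(N^{1/3}).
\]
If $L_N=N^{a+o(1)}$ with $a>1/3$, then $T_N^{(K)}(L_N,\eta N)=N^{\Theta(N)}$. This applies in particular to the KS cap and to its refinement in \cite{lec}. Both statements also hold for $T_N$. In contrast, $T_N^\dif(\infty,\eta N)=e^{O(N)}$.
\end{corollary}

\begin{proof}
Combine $T_N^{(K)}\le T_N$ with Proposition~\ref{prop:box} and Lemma~\ref{lem:grid}. The last assertion is Proposition~\ref{prop:diff}.
\end{proof}

\begin{remark}[No symmetry breaking]
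The box term is not an effect of ideal symmetry breaking. Suppose the interval solver must cover all of $[0,L]^{3N}$. The grid does so with $J^N\le N!\,(C\lambda\eta^{-3})^N$ boxes.

Conversely, let a fathomed box contain a labelled pattern configuration $x$, and let $n_i$ be the number of its atoms in $B_i$. If $x_j\in B_i$ with $j\ne i$, then $B_i$ contains the segment from $x_j$ to $x_i$, so $\ell_{ij}=-1$. All $\ell_{ij}$ are nonpositive and $\LB(B)\ge-16N$, whence $\sum_in_i\le33N$. The box therefore contains at most $\prod_in_i\le33^N$ labellings of $x$. Under the hypotheses of Proposition~\ref{prop:box}, its proof now shows that $N!\,33^{-N}\lambda^{c_1N}$ boxes are needed. Both bounds are multiplied by $N!$, up to a factor $e^{O(N)}$.
\end{remark}

\section{Scope and limitations}\label{sec:scope}

For a solver that branches on positions at fixed relative tolerance, the diameter box decides whether the certificate is exponential or superexponential. At fixed absolute tolerance, Theorem~\ref{thm:main} gives $N^{\Theta(N)}$ interval leaves for every valid cap $L\le N$, so the cap can affect only the constant in the exponent. Five qualifications apply.

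\begin{enumerate}
\item \emph{Magnitude.} The constant $c_K$ is very small, and $N_K$ and $\lambda_K$ are very large. The estimates determine $\log T_N$ up to a constant factor. They do not measure the benefit of removing one layer, or the $\Theta(\sqrt N)$ layers gained in \cite{lec}.

\item \emph{The threshold.} Corollary~\ref{cor:seven} concerns the limit $L\to\infty$ in the frame $\Omega_L$. It tells us when a diameter bound is needed at all. Another convention for pinning an atom may move the threshold.

\item \emph{Other pruning rules.} The lower bounds allow the core test, and Remark~\ref{rem:layers} extends the box term to fully occupied layers. They do not cover pruning by force balance or connectivity, or relaxations that couple all atoms at once, such as the spectral bounds of \cite{li}. The tolerance term is proved for per-pair interval bounds only.

\item \emph{Certificates and algorithms.} The box term does not apply to a solver that branches on auxiliary difference variables, as Proposition~\ref{prop:diff} shows. That proposition constructs a cover with a suitable labelling. We do not claim that an existing solver finds it.

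\item \emph{The true diameter.} We do not prove that a cap of order $N^{1/3}$ is valid. Corollary~\ref{cor:worth} shows what such a bound would achieve, and that differences achieve it without one.
\end{enumerate}

\section*{Reproducibility}

The proofs require no new computation. Their numerical inputs are the two constants in \eqref{eq:yu} and, for Corollary~\ref{cor:seven} only, the certified value $V_7^*$ and the energies in Table~\ref{tab:small}.

\end{document}
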